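\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\eps}{\varepsilon}

\title{Approximability of Parallel Machine Scheduling\\ with Variable Release Dates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study non-preemptive total weighted flowtime on identical parallel machines when the release date of each job can be chosen freely up to an arrival deadline. Mohr, Mej\'ia and Yuraszeck introduced this problem with one common deadline, proved it NP-hard, and compared algorithms for it empirically. Our main result is a $(1+\eps)$-approximation whose running time is a fixed polynomial in the input length times a function of $\eps$ and of the number $k$ of distinct deadlines. The number of machines is part of the input. In particular, the original problem has an efficient polynomial-time approximation scheme. If both $k$ and the number of machines are unrestricted, we show that the problem is APX-hard, even when weights equal processing times and all numbers are polynomially bounded. For a common deadline, we also show that WSPT list scheduling has worst-case ratio exactly $3/2$.
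\end{abstract}

\section{Introduction}
This paper concerns a scheduler who decides when jobs arrive, but must admit each of them by a deadline. Mohr, Mej\'ia and Yuraszeck \cite{MMY} proposed this model for work orders that must be released within a planning period, and for trucks that must reach a warehouse before it closes. They consider a single deadline. Several planning periods or closing times give rise to several.

Their experiments leave a basic question open. No method they tried was much better than ignoring the deadline, but their lower bounds were too weak to show whether any method was close to the optimum. We therefore ask how close to the optimum an efficient algorithm can get. The two neighboring problems suggest opposite answers. With deadline $0$, there is a polynomial-time approximation scheme (PTAS) \cite{SW}. With prescribed release dates, no constant factor is possible even on one machine unless P${}={}$NP \cite{KTW}.

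We prove three results.
\begin{itemize}
\item With $k$ distinct deadlines and any number of identical machines, a $(1+\eps)$-approximate schedule for an instance $I$ can be computed in time $F(k,\eps)\,|I|^{O(1)}$, for some function $F$ (Theorem~\ref{thm:main}). For $k=1$ this is an efficient PTAS (EPTAS) for the problem of \cite{MMY}. The proof also covers weighted tardiness with $k$ due dates, up to an additive error of $\eps\sum w_jp_j$ (Corollary~\ref{cor:tard}).
\item With arbitrarily many deadlines and machines, there is no PTAS unless P${}={}$NP (Theorem~\ref{thm:hard}), although a constant factor remains possible.
\item For a common deadline, list scheduling by the Weighted Shortest Processing Time (WSPT) rule has worst-case ratio exactly $3/2$ on every number of machines. A lower bound of at least $2/3$ of the optimum can be computed by sorting (Theorem~\ref{thm:wspt}).
\end{itemize}
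The function $F$ is very large, so the first result is a statement about complexity and not a practical method.

\section{Problem Statement}
We are given $m$ identical machines and a set $J$ of $n\ge m$ jobs. Job $j$ has a processing time $p_j>0$, a weight $w_j>0$ and an arrival deadline $d_j\ge0$, all rational. The distinct deadlines are $D_1<\dots<D_k$. A solution chooses a release date $r_j\le d_j$ and runs $j$ without interruption from a time $S_j\ge\max\{r_j,0\}$ to $C_j=S_j+p_j$. The objective is $\sum w_jF_j$, where $F_j=C_j-r_j$. We denote the problem by $P|r_j\le d_j|\sum w_jF_j$ and its optimal value by $\OPT$.

The best release date is $r_j=\min\{S_j,d_j\}$. Writing $x^+=\max\{x,0\}$, the cost of a schedule $\pi$ is thus
\begin{equation}\label{eq:cost}
\phi(\pi)=\sum_j f_j(C_j),\qquad f_j(C)=w_jp_j+w_j(C-p_j-d_j)^+ .
\end{equation}
Since the $f_j$ are nondecreasing, some optimal schedule has no idle time.

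We call $p_j$ the \emph{size} and $\rho_j=w_j/p_j$ the \emph{density} of $j$. WSPT orders jobs by nonincreasing density. For a job set $A$, we write $p(A)$ and $w(A)$ for its total size and weight, and $A_{>\theta}$ for its jobs of density above $\theta$. \emph{List scheduling} takes the jobs in a given order and starts each on the first free machine.

\section{Related Work}
The case $k=1$, $D_1=0$ is $P||\sum w_jC_j$. It is strongly NP-hard \cite{GJ}, so our problem has no fully polynomial scheme (FPTAS) unless P${}={}$NP. For this case, WSPT list scheduling has ratio $(1+\sqrt2)/2$ \cite{KK}, Skutella and Woeginger \cite{SW} gave a PTAS, and Epstein and Levin \cite{EL} gave an EPTAS, even for related machines. From the last two papers we take the idea of splitting the jobs into groups of widely separated densities.

By \eqref{eq:cost}, our objective is $\sum w_jp_j$ plus the weighted tardiness for the due dates $d_j+p_j$. For $m=k=1$ this is the equal-slack model of Cheng et al.\ \cite{CNYL}, who proved NP-hardness and gave an FPTAS. On one machine, there is also an FPTAS for weighted tardiness with a fixed number of due dates \cite{KKW}. Arbitrary nondecreasing costs on one machine admit a $(4+\eps)$-approximation \cite{CMSV} and a quasi-polynomial scheme \cite{AHMVW}; see \cite{ARW} for preemptive jobs with release dates.

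On parallel machines it is NP-hard to decide whether the tardiness can be zero, so guarantees need an additive term. Arkin and Roundy \cite{AR} measured the error of sequencing rules against $\sum w_jp_j$, for weights proportional to sizes. Kovalyov and Werner \cite{KW} obtained the additive term $\eps d$ for unit weights, a common due date $d$ and fixed $m$. Kolliopoulos and Steiner \cite{KS} studied weighted tardiness plus $\sum w_jd_j$. We know of no earlier approximation scheme for \eqref{eq:cost} with a positive deadline and more than one machine.

\section{Theoretical Problem Analysis}
Sec.~\ref{sec:hard} shows that an approximation scheme needs some restriction on the instances. Sec.~\ref{sec:wspt} treats WSPT and lower bounds. The notation introduced in these two subsections is local to them.

\subsection{APX-Hardness for Arbitrary Deadlines}\label{sec:hard}
In three-dimensional matching, we are given three disjoint sets of $q$ elements each, and triples containing one element from each set. Petrank \cite{Pet} showed that, for some $\kappa>0$, it is NP-hard to distinguish instances with $q$ disjoint triples from instances with at most $(1-\kappa)q$, even if every element is in at most three triples. We may assume that every element is in some triple.

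The usual numerical encodings of this problem make a wrong machine load differ only slightly from the right one, which costs almost nothing in \eqref{eq:cost}. We make it wrong in a constant fraction of its binary digits, and use the deadlines to test the digits one by one. The numbers come from a greedy construction of Gilbert--Varshamov type. Let $\|x\|$ be the distance from $x$ to the nearest integer, and let $\Psi_b(x)=\sum_{e=1}^b\|x/2^e\|$.

\begin{lemma}\label{lem:code}
Fix an integer $C\ge1$. Let $b\ge2$ and $V$ satisfy $C(2V+1)^C<\exp((b-1)/8)$. In time polynomial in $2^b$, one can find $y\in\{0,\dots,2^b-1\}^V$ such that $\Psi_b(a\cdot y)\ge b/32$ for all nonzero $a\in\mathbb Z^V$ with $\sum_i|a_i|\le C$.
\end{lemma}
\begin{proof}
If the binary digits of $x$ with values $2^{e-1}$ and $2^{e-2}$ differ, then $\|x/2^e\|\ge1/4$. For a uniform residue $x$ modulo $2^b$, these $b-1$ events are independent and have probability $1/2$. By Hoeffding's inequality, $\Psi_b(x)\ge(b-1)/16\ge b/32$ for all but a fraction $\exp(-(b-1)/8)$ of the residues.

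Choose $y_1,y_2,\dots$ in turn. The map $y_i\mapsto a_iy_i \bmod 2^b$ is at most $C$-to-one if $a_i\neq0$. So a vector $a$ whose last nonzero entry is $a_i$ excludes at most a fraction $C\exp(-(b-1)/8)$ of the values of $y_i$. There are at most $(2V+1)^C$ vectors, so some value remains, and we find it by enumeration.
\end{proof}

\begin{theorem}\label{thm:hard}
Let $m$ and $k$ be part of the input. For some $\eps_0>0$, it is NP-hard to distinguish $\OPT=\sum w_jp_j$ from $\OPT\ge(1+\eps_0)\sum w_jp_j$. This holds even if $w_j=p_j$ for all jobs and all numbers are integers bounded by a polynomial in $n$.
\end{theorem}
\begin{proof}
\emph{Construction.} Let $m\le3q$ be the number of triples. Take variables $y_0,z_1,z_2$ and one variable $y_v$ per element $v$, and put $z_3=-z_1-z_2$. We create $4m$ \emph{initial} jobs, each labeled by a linear form. The use of real and dummy copies follows \cite{GJ}.
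\begin{itemize}
\item A triple $\{v,v',v''\}$ gives one job with form $y_0-y_v-y_{v'}-y_{v''}$.
\item An element $v$ of the $i$-th set that lies in $o$ triples gives one \emph{real} job with form $y_v+z_i$, and $o-1$ \emph{dummy} jobs with form $y_v$.
\end{itemize}
Let $c=\lceil24/\kappa\rceil$. Choose the values of the $3q+3$ variables by Lemma~\ref{lem:code}, with $C=4c+1$ and $b=O(\log q)$. Put $U=2^b$, which we take larger than a suitable constant, and $H=U^3$. The size of an initial job is $4U$ plus the value of its form, and so lies between $U$ and $6U$. Its deadline is $t_0=16U+y_0$. The initial jobs have total size $mt_0$.

Starting at $t_0$, lay out consecutive half-open periods $I_b,I_{b-1},\dots,I_1$, where $I_e$ has length $H/2^e$. Let $t_1$ be the end of $I_1$. Both ends of $I_e$ are congruent to $t_0$ modulo $2^e$. For each integer $t\in I_e$ with $t\equiv t_0\pmod{2^e}$, create $m$ \emph{test} jobs of \emph{level} $e$, with size $2^e$ and deadline $t$. All weights equal sizes. The instance has polynomial size, $p(J)=mt_1$, and
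\[
\textstyle\sum_j p_j^2\le mHb+144mU^2\le2mHb .
\]

\emph{Completeness.} Suppose that there are $q$ disjoint triples. Give each machine one triple job and a job for each of its three elements, using real jobs for these $q$ triples and dummies for the others. Every machine finishes at $t_0$. Each test job can then start at its deadline, so $\OPT=\sum p_j^2$.

\emph{Soundness.} Suppose that at most $(1-\kappa)q$ triples are disjoint, and consider a schedule without idle time. The form of a machine is the sum of the forms of its initial jobs, minus $y_0$. If it is identically zero, the initial jobs of the machine are one triple job and one job for each of its elements, either all real or all dummy. At most $(1-\kappa)q$ machines are of the first kind. At most $m-q$ are of the second, because there are $3(m-q)$ dummies. So at least $\kappa m/3$ machines have a nonzero form. At most $4m/c\le\kappa m/6$ machines have more than $c$ initial jobs. Hence at least $\kappa m/6$ machines are \emph{bad}, meaning that they have a nonzero form and at most $c$ initial jobs. If $\ell$ is the total size of the initial jobs of a bad machine, then $\ell-t_0$ is congruent modulo $U$ to the value of its form. Therefore $\Psi_b(\ell-t_0)\ge b/32$.

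Let $L_i$ be the load of machine $i$, and let $E_i$ be the sum of $p_j|S_j-d_j|$ over its jobs. We have
\begin{align*}
\textstyle\sum_jp_j(S_j+p_j/2)&=\textstyle\frac12\sum_iL_i^2=\frac12mt_1^2+\frac12\sum_i(L_i-t_1)^2,\\
\textstyle\sum_jp_j(d_j+p_j/2)&\le\textstyle\frac12m(t_1^2-t_0^2)+mt_0(t_0+3U)\le\frac12mt_1^2+mt_0^2 .
\end{align*}
Since $2x^+=|x|+x$, it follows that
\begin{equation}\label{eq:wait}
2\sum_jp_j(S_j-d_j)^+\ \ge\ \sum_i\Big(E_i+\tfrac12(L_i-t_1)^2\Big)-mt_0^2 .
\end{equation}

We claim that a bad machine $i$ contributes at least $Hb/256$ to the sum on the right. This is clear if $L_i\le t_1-H/4$. Otherwise the machine is busy throughout the first half of every period. Let $A(t)$ and $B(t)$ be the total sizes of its jobs with $S_j\le t$ and with $d_j\le t$, respectively. Suppose that it runs a test job $j$ at a time $t$ in the first half of $I_e$. Then
\begin{equation}\label{eq:digit}
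2^e\,\|(\ell-t_0)/2^e\|\le|A(t)-B(t)|+|S_j-d_j| .
\end{equation}
Indeed, if the level of $j$ is below $e$, then $d_j-S_j\ge H/2^{e+1}\ge2^e$. Otherwise $d_j+p_j\equiv t_0$ and $B(t)\equiv\ell$ modulo $2^e$. As $A(t)=S_j+p_j$, we get $\ell-t_0\equiv(B(t)-A(t))+(S_j-d_j)$.

The times $t\in I_e$ covered by \eqref{eq:digit} have measure at least $H/2^{e+1}-6cU\ge H/2^{e+2}$. Each term on the right of \eqref{eq:digit} has integral at most $E_i$ over all times. Thus $2E_i\ge\frac H4\Psi_b(\ell-t_0)\ge Hb/128$, which proves the claim.

For large $U$, the right side of \eqref{eq:wait} is now at least $\kappa mHb/1536-289mU^2\ge\kappa mHb/2000$. The theorem follows with $\eps_0=\kappa/8000$.
\end{proof}

A constant factor follows from a known single-machine result.

\begin{observation}
For arbitrary $m$ and $k$ and every fixed $\eps>0$, there is a polynomial-time $(5+\eps)$-approximation.
\end{observation}
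\begin{proof}
Consider weighted tardiness on one machine with sizes $p_j/m$ and due dates $d_j$. Sequencing the jobs by their completion times in our optimum finishes no job later, so the optimal tardiness is at most $\OPT$. Compute a $(4+\eps)$-approximate sequence \cite{CMSV} and list-schedule it. Each job starts no later than it completes on the single machine. The cost is at most $\sum w_jp_j+(4+\eps)\OPT$.
\end{proof}

\subsection{WSPT and a Lower Bound for a Common Deadline}\label{sec:wspt}
The next bound extends that of Eastman, Even and Isaacs \cite{EEI} to a common deadline $d$. Number the jobs in WSPT order, put $P_j=p_1+\dots+p_j$, and let
\[
W=\sum_jw_jp_j,\qquad V=\sum_j\rho_j\int_{P_{j-1}}^{P_j}(x/m-d)^+\,dx,\qquad \mathrm{LB}=\max\{W,\,W/2+V\}.
\]

\begin{theorem}\label{thm:wspt}
For a common deadline, the WSPT list schedule $\pi$ satisfies $\mathrm{LB}\le\OPT\le\phi(\pi)\le\frac32\mathrm{LB}$. For every $m$, the supremum of $\phi(\pi)/\OPT$ is $3/2$.
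\end{theorem}
\begin{proof}
In any schedule, let $a_j=\int_{S_j}^{C_j}(t-d)^+dt$. Then $f_j(C_j)\ge w_jp_j/2+\rho_ja_j$. At most $m$ jobs run at a time, so $a_1+\dots+a_l\ge\int_0^{P_l}(x/m-d)^+dx$. Multiplying by $\rho_l-\rho_{l+1}\ge0$, where $\rho_{n+1}=0$, and summing gives $\sum\rho_ja_j\ge V$. Hence $\mathrm{LB}\le\OPT$. In $\pi$ we have $S_j\le P_{j-1}/m$, so $\phi(\pi)\le W+V\le\frac32\mathrm{LB}$.

For tightness, take $d=1$, $m$ jobs with $p_j=w_j=1$, and $ms$ jobs with $p_j=w_j=1/s$. After an arbitrarily small change of weights, WSPT runs the large jobs first, which costs at least $3m/2$. Running them last costs $m(1+1/s)$.
\end{proof}

\section{Solution Approach}
Schemes for completion times round the data and stretch time by a factor $1+\eps$. Here the deadlines may be far larger than the flowtimes, so stretching is unaffordable. We instead keep exact account of the total work done before each deadline, and arrange that rounding never increases it.

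Secs.~\ref{sec:tracks} and \ref{sec:plans} show that groups of jobs with very different densities can be planned separately, each on its own copy of the machines, subject only to these $k$ totals. Sec.~\ref{sec:group} describes the plans of one group by linear programs, and Sec.~\ref{sec:alg} combines them.

Fix a rational $\eps\in(0,1/2000]$. A \emph{constant} depends only on $k$ and $\eps$, and \emph{efficient} means time bounded by a constant times a fixed polynomial in the input length. Apart from being explicit and proportional to $w_j$, the cost functions enter only through the following properties, which hold on the whole real line:
\begin{equation}\label{eq:F}
\begin{gathered}
f_j\text{ is nondecreasing with slope at most }w_j,\\
f_j(C)=w_jp_j\ \text{ for }C\le d_j,\qquad f_j(C)\ge w_j(C-d_j)\ \text{ for all }C.
\end{gathered}
\end{equation}

\subsection{Operations on a Single Machine}\label{sec:tracks}
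A \emph{track} is a non-preemptive schedule of some jobs on one machine, possibly with idle time. We also treat it as a job set. A job is \emph{overdue} if $C_j\ge d_j$. The \emph{loss} of a modification is the sum of the cost increases of those jobs whose cost increases. For a job set $A$, let
\[
Q(A)=\sum_{j,l\in A}p_jp_l\min\{\rho_j,\rho_l\}=\int_0^\infty p(A_{>\theta})^2\,d\theta .
\]
The integral shows that $\sqrt Q$ is monotone and subadditive. If the densities in $A$ lie in $[\theta,\Theta]$, the sum shows that
\begin{equation}\label{eq:Q}
\theta\,p(A)^2\le Q(A)\qquad\text{and}\qquad w(A)^2\le\Theta\,Q(A).
\end{equation}
If $A$ runs on one machine from time $0$ in WSPT order, then $\sum w_jS_j\le Q(A)/2\le\sum w_jC_j$. This order minimizes $\sum w_jC_j$ \cite{Smith}.

\begin{lemma}\label{lem:delay}
Let $T$ be a track, where for this lemma negative times are allowed.
\begin{enumerate}
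\item[(a)] If all but $N$ of its jobs are overdue, then $Q(T)\le(3k+N)\phi(T)$.
\item[(b)] If its densities are at most $\Theta$, shifting it later by $\Delta$ increases $\sqrt{\phi(T)}$ by at most $\Delta\sqrt{k\Theta}$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For each $h$, the jobs with $S_j\ge d_j=D_h$ form a set with $Q\le2\phi$, by \eqref{eq:F} and the optimality of WSPT. At most $k+N$ jobs remain, because at most one job per deadline has $S_j<d_j\le C_j$. Each of them has $Q(\{j\})=w_jp_j\le f_j(C_j)$. Apply subadditivity of $\sqrt Q$ and the Cauchy--Schwarz inequality.

(b) During the shift, $\phi$ grows at a rate of at most the weight of the currently overdue jobs. By \eqref{eq:Q} and (a), this weight is at most $\sqrt{3k\Theta\phi}$. So $\sqrt\phi$ grows at a rate of at most $\sqrt{k\Theta}$.
\end{proof}

Consequently, if the jobs of $r$ tracks with densities at most $\Theta$ and total cost at most $\Phi$ are each delayed by at most $\Delta$, the loss is at most
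\begin{equation}\label{eq:loss}
2\Delta\sqrt{rk\Theta\Phi}+\Delta^2rk\Theta .
\end{equation}

\begin{lemma}\label{lem:overlay}
The following can be done in polynomial time, without increasing the total work done before any time $t$.
\begin{enumerate}
\item[(a)] A preemptive one-machine schedule can be turned into a track in which no job completes later.
\item[(b)] Tracks $T_1,\dots,T_r$ with disjoint job sets can be \emph{overlaid} into one track, in which each job of $T_i$ completes at most $p(T_1)+\dots+p(T_{i-1})$ later than before.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Order the jobs by completion time. Going backwards, schedule each as late as its old completion time and its successor allow. The last job of a busy period keeps its completion time. So if a busy period ends at $t'$, all jobs processed before $t'$ were also complete by $t'$ in the old schedule. This proves the claim on work at $t'$ and during the following idle time. It also holds for $t$ inside the busy period, since the new schedule does $t'-t$ units of work in $[t,t']$ and the old one does no more. In particular, no work is moved before time $0$.

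(b) For $i=1,\dots,r$, run the jobs of $T_i$ preemptively in the time still free, in their old order and as early as possible, but never before their old start times. This does not increase the work before any time. For $j\in T_i$, let $l$ be the last job of $T_i$, up to and including $j$, whose predecessors in $T_i$ are all finished by its old start $S_l$. From $S_l$ until $j$ completes, the machine is busy with the jobs of $T_i$ from $l$ to $j$ and with jobs of $T_1,\dots,T_{i-1}$. This gives the delay bound. Now apply (a).
\end{proof}

\subsection{Decomposition into Density Groups}\label{sec:plans}
Put $\beta=\eps/(4k)$ and $\eta_{k+1}=1$. For $h=k,\dots,1$, let
\[
L_h=\big\lceil16k(3k+2/\eta_{h+1})/\beta^2\big\rceil,\qquad \eta_h=\beta^2/(4k\,2^{L_h}).
\]
Then $\eta:=\eta_1\le\dots\le\eta_{k+1}$. Further, let
\[
K=3k+4/\eta,\qquad\delta=\eps/(10K),\qquad N=\lceil1/(\eta\delta)\rceil .
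\]
Choose an integer $\Gamma$ with $\sqrt\Gamma\ge1+\sqrt{2k(3k+N)}/\eps$, and put $R=\Gamma^{\lceil\Gamma/\eps\rceil}$.

We first create gaps between densities, as in \cite{SW,EL}. Pick a residue modulo $\lceil\Gamma/\eps\rceil$, and multiply $w_j$ by $\Gamma$ whenever $\lfloor\log_\Gamma\rho_j\rfloor$ has this residue. No cost decreases. By averaging, some residue increases $\OPT$ by a factor of at most $1+\eps$, and we try them all. No job has the chosen residue afterwards. The jobs therefore fall into nonempty \emph{groups} $G_1,G_2,\dots$ with two properties. The densities in a group $G$ lie in $[\theta_G,R\theta_G]$, where $\theta_G$ is the least of them. Every density in $G_s$ is at least $\Gamma$ times every density in $G_{s+1}$.

From now on we work with the new weights. By trying powers of two, we may assume that we know $Z$ with $\OPT\le Z\le2\OPT$. Put $z=Z/m$. A job with deadline $D_h$ is \emph{light} if $w_jp_j\le\eta_hz$, and \emph{heavy} otherwise. There are at most $m/\eta$ heavy jobs.

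\begin{definition}
A \emph{plan} $\Pi$ for a job set divides it into a \emph{pool} of light jobs and some tracks. Its \emph{width} is the number of tracks, which may be empty. Its cost $\phi(\Pi)$ is the cost of the tracks plus $w_jp_j$ for each pooled job. Its \emph{demand} is the vector $u(\Pi)\in\mathbb R^k$, where $u_h$ is the work done on the tracks before $D_h$ plus the total size of the pooled jobs with $d_j\le D_h$.
\end{definition}

Demands are compared componentwise. Every schedule is a plan of width $m$ with demand at most $mD=(mD_1,\dots,mD_k)$. Moving a light job that is not overdue to the pool preserves its cost and does not increase the demand. To \emph{clean} a plan is to do this for all such jobs.

\begin{lemma}\label{lem:pool}
A plan for $J$ of width $m$, demand at most $mD$ and cost $\Phi\le(2-\eps)Z$ can be turned efficiently into a schedule of cost at most $\Phi+\eps Z$.
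\end{lemma}
\begin{proof}
We proceed in stages $h=1,\dots,k$. At the start of stage $h$, all pooled jobs have $d_j\ge D_h$, and $u_l\le mD_l$ for $l\ge h$. Hence the idle time in $[0,D_h]$ suffices for the pooled jobs with deadline $D_h$. Put them one after another, preemptively, into this idle time on the first track, then on the second, and so on. Fewer than $m$ jobs are divided between tracks, and we return these to the pool. The others still cost $w_jp_j$. Remove the preemptions by Lemma~\ref{lem:overlay}(a). No $u_l$ with $l\ge h$ has increased.

We insert the returned jobs one at a time, each with loss at most $4\beta z$. Over all stages this adds at most $4\beta zkm=\eps Z$, so the total cost stays at most $2Z$.

To insert $j$, first pool all light jobs that have a deadline after $D_h$ and are not overdue. Let $T$ be a cheapest track, so that $\phi(T)\le2z$. Let $A$ be the set of its jobs that complete after $D_h$. A job of $A$ that is not overdue has a deadline after $D_h$ and is heavy. There are at most $2/\eta_{h+1}$ such jobs, so Lemma~\ref{lem:delay}(a) gives $Q(A)\le2z(3k+2/\eta_{h+1})$. The range $[\theta/2,\theta]$ contributes at least $\frac\theta2p(A_{>\theta})^2$ to the integral for $Q(A)$. Thus some $\theta\in\{2\rho_j,4\rho_j,\dots,2^{L_h}\rho_j\}$ satisfies
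\[
\theta\,p(A_{>\theta})^2\le2Q(A)/L_h\le\beta^2z/(4k).
\]
As $j$ is light, also $\theta p_j^2\le2^{L_h}\eta_hz=\beta^2z/(4k)$. So $\Delta=p(A_{>\theta})+p_j$ satisfies $\Delta\sqrt{k\theta}\le\beta\sqrt z$.

Overlay three tracks, in this order: $A_{>\theta}$, the job $j$ started at $D_h$, and the rest of $A$. The result does no work before the earliest start on these three tracks, so it does not meet $T\setminus A$. No $u_l$ with $l\ge h$ increases. The jobs of $A_{>\theta}$ are not delayed, and the others are delayed by at most $\Delta$. By Lemma~\ref{lem:delay}(b), job $j$ costs at most $(\sqrt{2w_jp_j}+\beta\sqrt z)^2\le4\beta^2z$, and the loss on the rest of $A$ is at most $(2\sqrt2\beta+\beta^2)z$. The sum is at most $4\beta z$.
\end{proof}

\begin{lemma}\label{lem:merge}
Suppose that each group $G$ has a plan of width at most $(1+4\delta)m$ and cost $\phi_G$, where $\Phi=\sum_G\phi_G\le2Z$. Then we can efficiently find a plan for $J$ of width $m$ and cost at most $(1+4\eps)\Phi$, whose demand is at most the sum of their demands.
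\end{lemma}
\begin{proof}
\emph{Reducing the width.} Clean the plan of $G$, and cut each track into separate tracks after every $N$-th heavy job. This adds at most $m/(\eta N)\le\delta m$ tracks. Every track now has $Q(T)\le(3k+N)\phi(T)$. Adding empty tracks if necessary, we have $m+e$ tracks with $0\le e\le5\delta m$.

The $2e$ cheapest tracks cost at most $10\delta\phi_G$ in total. Each of them costs at most $\phi_G/(m-e)\le4z$, so it has at most $4/\eta$ heavy jobs and satisfies $Q(T)\le K\phi(T)$. Pair them up. For a pair $T,T'$, regard each job as a track of its own, and overlay these tracks in WSPT order. The loss is at most $Q(T\cup T')/2\le Q(T)+Q(T')$, which sums to at most $10\delta K\phi_G=\eps\phi_G$.

Each group $G_s$ now has tracks $T_{s,1},\dots,T_{s,m}$. The total cost is at most $(1+\eps)\Phi$, and $\sum_{s,i}Q(T_{s,i})\le2(3k+N)\Phi$.

\emph{Combining the groups.} Unite the pools, and for each $i$ overlay $T_{1,i},T_{2,i},\dots$ in this order. By \eqref{eq:Q} and Lemma~\ref{lem:delay}(b), the square root of the cost of the jobs of $T_{t,i}$ increases by at most
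\[
\sqrt k\,\sum_{s<t}\Gamma^{-(t-s)/2}\sqrt{Q(T_{s,i})}.
\]
Consider these bounds as a vector indexed by $(t,i)$. By the triangle inequality over the values of $t-s$, its Euclidean norm is at most $\sqrt{2k(3k+N)\Phi}/(\sqrt\Gamma-1)\le\eps\sqrt\Phi$. The final cost is therefore at most $(\sqrt{1+\eps}+\eps)^2\Phi\le(1+4\eps)\Phi$. No step has increased the total demand.
\end{proof}

\subsection{Linear Programs for a Single Group}\label{sec:group}
It remains to find cheap plans for the groups with total demand at most $mD$. Within a group, a few cheap jobs can be placed wherever we like.

\begin{observation}\label{obs:insert}
For all constants $q,\xi>0$ there is a constant $\tau=\tau(q,\xi)>0$ with the following property. Let $B>0$. Consider plans of positive width for some groups, from which at most $q$ jobs in total are missing. Suppose that each missing job has $w_jp_j\le\tau B$ and a prescribed start time. Count its cost and demand as if it ran from that time, and suppose that the total cost is at most $4B$. Then the missing jobs can be inserted efficiently, with loss at most $\xi B$ and no increase in width or demand.
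\end{observation}
\begin{proof}
In each affected group $G$, overlay the missing jobs, as one-job tracks, and then one track of the plan. At most $2q$ tracks are delayed, each by at most $\Delta=q\sqrt{\tau B/\theta_G}$. Since $\Delta^2R\theta_G=q^2R\tau B$, the bound \eqref{eq:loss} proves the claim for small $\tau$.
\end{proof}

A \emph{position} of a job is a nonnegative start time or, for a light job, the pool. It determines the cost and the demand of that job. A fractional assignment $x$ of jobs to positions thus has a cost $c(x)$ and a demand $u(x)$, both linear in $x$. A \emph{budget} for a group $G$ is a number $B=m\theta_G\sigma^2\ge\sum_{j\in G}w_jp_j$, where $\sigma$ is an integer power of two.

\begin{lemma}\label{lem:lp}
For every constant $\xi\in(0,1/10]$ there is a constant $\lambda=\lambda(\xi)\in(0,\xi]$ with the following property. Let $B$ be a budget for $G$, and let $\bar m\in[m,(1+2\delta)m]$ be an integer. We can efficiently write down a polytope $X$ of fractional assignments for $G$, in which each job has only a constant number of positions of cost above $\lambda B$, such that:
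\begin{enumerate}
\item[(a)] For every plan $\Pi$ for $G$ of width at most $\bar m$ and cost at most $B$, there is an integral $x\in X$ with $u(x)\le u(\Pi)$ and $c(x)\le\phi(\Pi)+\xi B$. A job of cost $t$ in $\Pi$ gets a position of cost at most $2\sqrt{tB}$.
\item[(b)] Let $x\in X$ have $c(x)\le2B$ and be integral on all positions of cost above $\lambda B$. Then we can efficiently find a plan of width at most $\bar m+2\delta m$, demand at most $u(x)$ and cost at most $c(x)+\xi B$. No job in it costs more than $\xi B$ plus the largest cost of a position used by $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
\emph{The polytope.} Put $\Lambda=K\sigma/\delta$, $m'=\bar m+\lfloor\delta m\rfloor\le2m$ and $g=\nu\sigma$. We choose the rational constant $\nu\in(0,1/R]$ so small that delaying $2m$ tracks of $G$ of total cost at most $2B$ by $4g$ has loss at most $\xi B/4$. This is possible by \eqref{eq:loss}, because $m\theta_Gg^2=\nu^2B$.

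Let $D_0=0$ and $D_{k+1}=\infty$. A \emph{cell} is an interval $[ag,(a+1)g)$, with $a\ge0$ an integer, that meets $[D_h-2\Lambda,D_h+2\Lambda]$ for some $h\in\{0,\dots,k\}$. The number of cells is at most the constant $n_0=(k+1)\lceil4\Lambda/g+2\rceil$. Put $\gamma=g/(2n_0^2)$. Light jobs may use the pool. The other positions are as follows.
\begin{itemize}
\item A \emph{long} job has $p_j>\Lambda$. For each value $t=B(1+\xi/2)^{-a}\ge w_jp_j$, with $a\ge0$ an integer, it may use the latest start time at which it costs at most $t$, if this time is nonnegative.
\item A \emph{medium} job has $g/n_0<p_j\le\Lambda$. It may start at any multiple $s$ of $\gamma$ for which its \emph{core} $[s,s+p_j-\gamma)$ lies in the union of the cells.
\item A \emph{short} job has $p_j\le g/n_0$. It may be assigned to any cell, and its position is the right end of that cell.
\end{itemize}
There are at most $B/(\theta_G\Lambda^2)\le\delta m$ long jobs. The polytope $X$ consists of the fractional assignments satisfying two conditions:
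\begin{enumerate}
\item[(i)] every multiple of $\gamma$ in a cell is covered by at most $m'$ cores;
\item[(ii)] for every cell, the total length of cores inside it plus the total size of its short jobs is at most $m'(g+g/n_0)$.
\end{enumerate}
These are at most $2n_0^3+n_0$ linear inequalities. Put $q=2n_0^3+n_0+k+1$ and $\lambda=\min\{\tau(q,\xi/4),\,\xi/(8q)\}$.

\emph{Proof of (a).} Clean $\Pi$. Delay each long job to a position, multiplying its cost by at most $1+\xi/2$, and take it off its track. If track $T_i$ has $N_i$ heavy jobs, then \eqref{eq:Q}, Lemma~\ref{lem:delay}(a) and Cauchy--Schwarz give
\[
\sum_ip(T_i)\le\sum_i\sqrt{(3k+N_i)\phi(T_i)/\theta_G}\le\sqrt{(6km+m/\eta)B/\theta_G}\le\delta m\Lambda .
\]
Cut each track whenever the size accumulated since the last cut reaches $\Lambda$. This leaves at most $m'$ tracks, each of total size below $2\Lambda$.

For $h=0,\dots,k$, shift the jobs lying entirely in $[D_h,D_{h+1}]$ as far left as possible within this interval, keeping their order on each track. This preserves the demand and increases no cost. The shifted jobs end by $D_h+2\Lambda$, and every other job has a deadline in its interior. So all jobs on these tracks now lie in the union of the cells.

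Round the start of each medium job up to a multiple of $\gamma$. Its core lies inside its previous interval, so (i) holds. Assign each short job to the cell in which it starts. It extends at most $g/n_0$ beyond that cell, so (ii) holds. These roundings are delays of at most $g$, so they do not increase the demand, and their loss is at most $\xi B/4$. Finally, consider a job of cost $t\le B$ in $\Pi$. If it is long, it now costs at most $2t$. Otherwise its cost has grown by at most $w_jg\le\sqrt{R\theta_Gt}\,\nu\sigma\le\sqrt{tB}$.

\emph{Proof of (b).} Restrict $X$ to the support of $x$, add the constraints $c(x')\le c(x)$ and $u(x')\le u(x)$, and compute a vertex $x'$. Apart from nonnegativity and one equation per job, there are at most $q$ constraints. So at most $q$ jobs are split between positions, and they use only positions of cost at most $\lambda B$.

Set each split job aside, and prescribe as its start the maximum of $d_j$ and all start times that it uses. Its demand is then at most that of each of its positions, including the pool. Its cost is at most $2\lambda B$, because $f_j(d_j+p_j)\le2w_jp_j$.

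The other jobs are assigned integrally and satisfy (i) and (ii). Those assigned to the pool go there, and each remaining long job gets its own track. All cores begin at multiples of $\gamma$, so by (i) they can be distributed over $m'$ machines without overlap. In each cell, give the short jobs one by one to a machine of least load in that cell, counting cores and short jobs. By (ii), no such load exceeds $g+2g/n_0$.

On each machine, insert $2g/n_0$ units of time at the right end of each cell and $\gamma$ units at the end of each core, and then delay everything by $g$. Run each medium job in its core and the time inserted at the end of that core. Run the short jobs preemptively in the free time of their cell and the time inserted at the end of that cell. A core has length at least $g/(2n_0)$, so a machine has at most $2n_0^2$ cores, and at most $3g$ units are inserted. Hence a job with position $s$ is not processed before $s$, and completes by $s+p_j+4g$.

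Apply Lemma~\ref{lem:overlay}(a). The demand of the resulting tracks is at most that of the positions. Shifted back by $4g$, the tracks would give no job a higher cost than its position. So the loss relative to the positions is at most $\xi B/4$, by the choice of $\nu$. The split jobs cost at most $2q\lambda B\le\xi B/4$ in total, and Observation~\ref{obs:insert} inserts them with a further loss of at most $\xi B/4$.
\end{proof}

To use part (b), we have to guess the expensive jobs. Guessing them among all jobs would put $k$ and $\eps$ into the exponent of $n$. The next lemma avoids this.

\begin{lemma}\label{lem:cand}
Let $\alpha\in(0,1]$ be a constant. Given some groups and a number $B$ that is at least the sum of $w_jp_j$ over their jobs, we can efficiently find a set $Y$ of constantly many jobs with the following property. Any plans for these groups, each of width $m$ and together of cost at most $B$, can be changed so that every job outside $Y$ costs at most $\alpha B$. The widths and the total demand do not increase. The total cost and the largest cost of a job increase by at most $\alpha B$.
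\end{lemma}
\begin{proof}
Let $\mu=\alpha/4$, $M=\lceil1/\mu\rceil$ and $\tau=\min\{\tau(2M,\mu),\,\mu/(4M)\}$. Let $Y_0$ consist of the at most $1/\tau$ jobs with $w_jp_j>\tau B$. Divide the other jobs into classes by their deadline and by $\lfloor\log_{1+\mu}w_j\rfloor$. Call a class \emph{relevant} if it contains a job with $2\mu B<w_j(D_h-d_j)\le B$ for some $h$. Each pair of deadlines makes only constantly many classes relevant. Let $Y$ consist of $Y_0$ and the $M$ largest jobs of each relevant class, or the whole class if it has fewer.

Now consider the plans. For $j\notin Y_0$, let $e_j$ be the maximum of $d_j$ and all deadlines strictly before $C_j$; for a pooled job, let $e_j=d_j$. At present, $j$ costs at least $w_j(e_j-d_j)$ and contributes all of $p_j$ to the demand at each deadline after $e_j$. If it is started at a deadline $e\ge d_j$, it costs at most $w_j(e-d_j)+2\tau B$ and contributes nothing at deadlines up to $e$.

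Let $E$ be the set of jobs outside $Y_0$ that cost more than $\mu B$, so that $|E|\le M$. Remove each $j\in E\setminus Y$ from its plan. If $w_j(e_j-d_j)\le2\mu B$, prescribe the start $e_j$. Otherwise the class of $j$ is relevant and has $M$ jobs in $Y$. Since $|E|\le M$, we can choose distinct partners for all these jobs, where the partner $l$ of $j$ is a job of the same class in $Y\setminus E$. Then $p_l\ge p_j$. Also $e_l<e_j$, because
\[
w_l(e_l-d_l)\le\mu B<w_l(e_j-d_l).
\]
Remove $l$ too, and prescribe the start $e_l$ for $j$ and the start $e_j$ for $l$. At deadlines in $(e_l,e_j]$, the pair contributed at least $p_l$ and now contributes at most $p_j$. At earlier deadlines it now contributes nothing, and at later ones it already contributed $p_j+p_l$. So the total demand does not increase.

Each job of a pair now costs at most $2\tau B$ plus $1+\mu$ times the old cost of the other. Thus the total cost and the largest cost have grown by at most $\mu B+4M\tau B\le2\mu B$, and every job outside $Y$ costs at most $3\mu B$. Observation~\ref{obs:insert} reinserts the at most $2M$ removed jobs with loss at most $\mu B$.
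\end{proof}

\subsection{The Approximation Scheme}\label{sec:alg}
\begin{theorem}\label{thm:main}
There are a computable function $F$ and a deterministic algorithm with the following property. Given $\eps>0$ and an instance $I$ of $P|r_j\le d_j|\sum w_jF_j$ with $k$ distinct deadlines, the algorithm finds a schedule of cost at most $(1+\eps)\OPT$ in time $F(k,\eps)\,|I|^{O(1)}$. The exponent is independent of $k$, $\eps$ and $m$.
\end{theorem}
\begin{proof}
We use Lemma~\ref{lem:lp} with two accuracies:
\[
\xi_1=\eps/k,\qquad\lambda_1=\lambda(\xi_1),\qquad\xi_2=(\lambda_1/2)^4,\qquad\lambda_2=\lambda(\xi_2).
\]

\emph{Frames.} Let $Y$ be the set of Lemma~\ref{lem:cand} for all groups together, with $B=Z$ and $\alpha=\xi_2$. A group is \emph{special} if it meets $Y$, and \emph{ordinary} otherwise. For each group $G$ and each budget $B\in[Z/n,16Z]$ for it, let $Y(G,B)$ be the set of Lemma~\ref{lem:cand} for $G$ alone, with $\alpha=\lambda_2^2/4$. Let $X(G,B)$ be the polytope of Lemma~\ref{lem:lp} for $\xi_2$ and $\bar m=m$.

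A \emph{frame} $P$ for $G$ consists of such a budget $B_P$ and an assignment of some jobs of $Y(G,B_P)$ to positions of cost above $\lambda_2B_P$. Its polytope $X_P$ consists of those $x\in X(G,B_P)$ with $c(x)\le2B_P$ that make these assignments and use no other position of cost above $\lambda_2B_P$. If $G$ is ordinary, we also forbid all positions of cost above $16\sqrt{\xi_2}\,Z$. Lemma~\ref{lem:lp}(b) applies to every point of $X_P$. Each group has at most a constant times $1+\log n$ frames.

\emph{Good frames exist.} Restrict an optimal schedule to each group. This gives plans of width $m$ with total cost $\OPT$ and total demand at most $mD$. Change them as in Lemma~\ref{lem:cand} for $Y$, and call the new costs $\phi_G$. Then $\sum\phi_G\le\OPT+\xi_2Z\le2Z$, and each job of an ordinary group costs at most $\xi_2Z$.

Let $B_G$ be the least budget that is at least $\max\{2\phi_G,Z/n\}$. Consecutive budgets differ by a factor $4$, so $B_G\le16Z$ and $\sum B_G\le20Z$. Change the plan of $G$ as in Lemma~\ref{lem:cand} for $Y(G,B_G)$. Its cost remains at most $B_G$, so Lemma~\ref{lem:lp}(a) gives an integral point $x_G$ with $c(x_G)\le\phi_G+2\xi_2B_G\le B_G$.

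In $x_G$, each job outside $Y(G,B_G)$ costs at most $2\sqrt{\lambda_2^2B_G^2/4}=\lambda_2B_G$. If $G$ is ordinary, each of its jobs cost at most $\xi_2Z+4\lambda_2^2Z\le4\xi_2Z$ in the plan, and hence costs at most $16\sqrt{\xi_2}\,Z$ in $x_G$. So $x_G$ lies in the polytope of a frame with budget $B_G$. Moreover, $\sum_Gu(x_G)\le mD$.

\emph{The linear program.} Guess this frame for each special group, and discard the other frames of these groups. The number of guesses is at most a constant times a constant power of $1+\log n$, which is at most a constant times $n$. Now solve
\begin{align*}
\min\ &\textstyle\sum_Py_P\,(c(x_P)+\xi_2B_P)\\
\text{s.t. }&\textstyle\sum_Py_P\,u(x_P)\le mD,\\
&\textstyle\sum_{P\text{ a frame for }G}\,y_P=1\quad\text{for all }G,\\
&y_P\ge0,\qquad x_P\in X_P\text{ whenever }y_P>0 .
\end{align*}
As usual for unions of polytopes, this is a linear program in the variables $y_P$ and $y_Px_P$. For the right guess, the points $x_G$ show that its value is at most $\OPT+61\xi_2Z\le\OPT+\eps Z$.

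\emph{Rounding.} For each $P$ with $y_P>0$, Lemma~\ref{lem:lp}(b) turns $x_P$ into a plan $\Pi_P$. It has width at most $(1+2\delta)m$, demand at most $u(x_P)$, and cost at most $c(x_P)+\xi_2B_P\le48Z$. If its group is ordinary, each job costs at most $32\sqrt{\xi_2}\,Z$. Keeping these plans fixed, minimize $\sum y_P\phi(\Pi_P)$ over $y\ge0$, subject to the group equations and $\sum y_Pu(\Pi_P)\le mD$. The value is still at most $\OPT+\eps Z$. In an optimal vertex, all but at most $k$ groups use a single plan. The exceptions are ordinary, since a special group has only one frame.

For an exceptional group, take a budget $B'\in[64Z,256Z]$ and the polytope $X'$ of Lemma~\ref{lem:lp} for $\xi_1$ and $\bar m=\lfloor(1+2\delta)m\rfloor$. Map each of the group's plans into $X'$ by part (a), whose proof is an efficient construction. The resulting positions cost at most
\[
2\big(32\sqrt{\xi_2}\,ZB'\big)^{1/2}\le2\xi_2^{1/4}B'=\lambda_1B' .
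\]
The $y$-weighted average of these points lies in $X'$ and costs at most $2B'$, so part (b) applies to it. We get a single plan of width at most $(1+4\delta)m$. Its demand is at most the average demand of the group's plans, and its cost exceeds their average cost by at most $2\xi_1B'\le512\eps Z/k$.

Every group now has one plan. The total demand is at most $mD$, and the total cost is at most $\OPT+513\eps Z\le1.3Z$. Lemmas~\ref{lem:merge} and \ref{lem:pool} give a schedule of cost at most $\OPT+522\eps Z\le(1+1044\eps)\OPT$.

The algorithm tries all guesses, abandons a run if a linear program is infeasible or a required cost bound fails, and returns the best schedule found. All steps are efficient. The initial change of weights loses a further factor $1+\eps$, and rescaling $\eps$ completes the proof.
\end{proof}

\begin{corollary}\label{cor:tard}
Consider non-preemptive weighted tardiness on $m$ identical machines, with no release dates and $k$ distinct due dates $d_j\ge0$. Let $\mathrm{WT}^*$ be the optimum. In time $F(k,\eps)\,|I|^{O(1)}$ one can find a schedule with
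\[
\sum_jw_j(C_j-d_j)^+\le(1+\eps)\,\mathrm{WT}^*+\eps\sum_jw_jp_j .
\]
If $m$ and $k$ are unrestricted, finding such a schedule is NP-hard for some fixed $\eps>0$.
\end{corollary}
\begin{proof}
The functions $f_j(C)=w_jp_j+w_j(C-d_j)^+$ satisfy \eqref{eq:F}, so the proof of Theorem~\ref{thm:main} applies to them. For the second claim, give the jobs in Theorem~\ref{thm:hard} the due dates $d_j+p_j$ and take $\eps<\eps_0$.
\end{proof}

\section{Conclusion}
Weighted flowtime with a common arrival deadline has the same approximability on identical machines as weighted completion time: it has an EPTAS and, unless P${}={}$NP, no FPTAS. The EPTAS extends to every fixed number of deadlines, while arbitrarily many deadlines and machines make the problem APX-hard. For a common deadline, the ratio $3/2$ gives a worst-case counterpart to the good behavior of WSPT observed in \cite{MMY}.

Several questions remain. Our reduction needs many machines, so it leaves open whether arbitrary deadlines admit a PTAS for fixed $m\ge2$. The thresholds $1/\eta_h$ form a tower of exponentials of height $k$, and we do not know how far this dependence can be reduced. Finally, we have not addressed the model with random arrival times proposed in \cite{MMY}.

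\end{document}
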